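# A short convergence proof for the convex incremental extreme learning machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Chen [Convex incremental extreme learning machine, Neurocomputing 70 (2007) 3056–3062] state that the convex incremental extreme learning machine (CI-ELM) converges to its target with probability 1 whenever the hidden nodes have a dense span. Their proof refers its main step to an earlier analysis of another algorithm. This paper gives a short, self-contained proof from Pythagoras' theorem, the Cauchy–Schwarz inequality, and the fact that an event of positive probability eventually occurs in independent trials. For every type of node and every sampling distribution, the limiting error is at most the distance from the target to the closed affine hull of the nodes that can be sampled. The Huang–Chen theorem follows for additive and radial basis function (RBF) nodes, with any piecewise continuous activation function and any distribution of full support, simultaneously for all square integrable targets. Read literally, the published statement also includes distributions of small support and arbitrary "generalized" nodes. We show that it is false in both cases and prove the corrected statement.

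*Keywords:* Incremental extreme learning machine; Random hidden nodes; Universal approximation; Affine hull; Almost sure convergence

## 1. Introduction

A single-hidden-layer feedforward network computes a linear combination of hidden node outputs $g_i(\mathbf x)=G(\mathbf x,\mathbf a_i,b_i)$. The parameters $(\mathbf a_i,b_i)$ range over a set $\mathbf R^d\times B$, and $G$ is usually built from an activation function $g:\mathbf R\to\mathbf R$ in one of two ways.

(1) *Additive nodes.* Here $B=\mathbf R$ and
$$G(\mathbf x,\mathbf a,b)=g(\mathbf a\cdot\mathbf x+b).\tag{1}$$

(2) *RBF nodes.* Here $B$ may be either $[0,\infty)$ or $\mathbf R$, and
$$G(\mathbf x,\mathbf a,b)=g(b\|\mathbf x-\mathbf a\|).\tag{2}$$

Jones [7] and Barron [1] grow such a network by repeatedly taking a convex combination of the current network and a carefully selected node. Huang et al. [6] draw each new node at random and leave the old output weights unchanged. The CI-ELM of Huang and Chen [5] combines random nodes with an update of the Jones–Barron form, and the main result of [5], its Theorem 2.2, asserts that the error tends to zero almost surely.

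The only proof of that theorem known to us is the one in [5]. It establishes monotonicity of the error and an orthogonality relation. For convergence to zero it appeals to three further steps and a lemma of [6] (steps b.1–b.3, pp. 882–884, and Lemma II.6).

In this paper convergence is proved directly. After each step the residual is orthogonal to the line joining the network to the newest node. Late in the run the residual hardly moves, and any prescribed finite list of nodes eventually appears, approximately, in consecutive positions. A single residual therefore nearly satisfies the orthogonality relations of the whole list, and a weighted sum of these relations bounds its norm.

## 2. Proposed proof

Let $X\subset\mathbf R^d$ be compact and of positive measure. We write $L^2$ for the real space $L^2(X)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Density always refers to this space. (A family with dense span in $L^2(\mathbf R^d)$ also has dense span in $L^2(X)$.) The function $G$ is Borel measurable, each node $G(\cdot,\mathbf a,b)$ lies in $L^2$, and the parameters of $g_1,g_2,\dots$ are drawn independently from one distribution.

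**Definition 2.1.** The function $g$ is *piecewise continuous* if each bounded interval contains finitely many of its discontinuities and $g$ has finite one-sided limits at each of them.

**Definition 2.2.** The sampling distribution has *full support* if every nonempty relatively open subset of $\mathbf R^d\times B$ has positive probability.

**Definition 2.3.** The *node support* $S$ is the set of $h\in L^2$ such that $P(\|g_1-h\|<\delta)>0$ for all $\delta>0$. Its *closed affine hull* $A$ is the closure of the set of finite sums $\sum_j c_jh_j$ with $h_j\in S$, $c_j\in\mathbf R$ and $\sum_jc_j=1$.

The complement of $S$ is a union of open balls of probability zero, and countably many of them suffice because $L^2$ is separable. Thus $S$ is closed and almost surely contains every $g_n$.

Given a target $f$, CI-ELM starts from $f_0=0$ and, with $e_n=f-f_n$, sets
$$f_n=(1-\beta_n)f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle e_{n-1},\,g_n-f_{n-1}\rangle}{\|g_n-f_{n-1}\|^2}.\tag{3}$$
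If $g_n=f_{n-1}$ we put $\beta_n=0$. Allowing other initial functions $f_0$ costs nothing, and we have:

**Theorem 2.1.** *For any type of node and any sampling distribution, with probability 1,*
$$\lim_{n\to\infty}\|f-f_n\|\le\operatorname{dist}(f,A)\quad\text{for all } f,f_0\in L^2.$$

**Proof.** We (a) find suitable runs of consecutive nodes, (b) record two identities, and (c) sum the second identity over a run.

(a) Fix a sequence $h_1,h_2,\dots$ that is dense in $S$. For each $k\ge1$, the events
$$\{\|g_{n+j}-h_j\|<1/k\ \text{ for } j=1,\dots,k\},\qquad n=k,2k,3k,\dots,$$
are independent and have the same positive probability. Almost surely, then, for every $k$ one of them occurs, say at $n=n_k\ge k$. Fix such an outcome. It satisfies
$$\lim_{k\to\infty}g_{n_k+j}=h_j\quad\text{for every } j.\tag{4}$$

(b) Let $f$ and $f_0$ be arbitrary. By (3), the residual $e_n=e_{n-1}-\beta_n(g_n-f_{n-1})$ is orthogonal to $g_n-f_{n-1}$. Both $e_{n-1}-e_n$ and $g_n-f_n$ are multiples of $g_n-f_{n-1}$, so
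$$\|e_{n-1}\|^2-\|e_n\|^2=\|e_{n-1}-e_n\|^2,\qquad \langle e_n,f-g_n\rangle=\|e_n\|^2.\tag{5}$$
By the first identity, $\|e_n\|$ decreases to a limit $r$, and $e_{n+j}-e_n\to0$ for each fixed $j$.

(c) The residuals are bounded, so (4) and step (b) give, for each $j$,
$$\lim_{k\to\infty}\langle e_{n_k},f-h_j\rangle=\lim_{k\to\infty}\langle e_{n_k+j},f-g_{n_k+j}\rangle=r^2.$$
Let $h=\sum_jc_jh_j$ be a finite sum with $\sum_jc_j=1$. Multiplying by $c_j$ and adding, we obtain
$$r^2=\lim_{k\to\infty}\langle e_{n_k},f-h\rangle\le r\|f-h\|.$$
Hence $r\le\|f-h\|$. Such sums $h$ are dense in $A$, which proves the theorem. □

To obtain the theorem of Huang and Chen, it remains to identify $A$.

**Theorem 2.2** (cf. [5, Theorem 2.2]). *Let $g$ be piecewise continuous, and suppose that the additive nodes (1), or the RBF nodes (2), have a dense span in $L^2$. Let their parameters be sampled from any distribution of full support. Then, with probability 1, the networks (3) satisfy $\|f-f_n\|\to0$ for every $f\in L^2$.*

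**Proof.** Call a node *regular* if $\mathbf a\ne\mathbf 0$ in (1), or if $b\neq0$ in (2). All other nodes are constant functions. We show that $A$ contains (a) all regular nodes and (b) all constants. Then $A$ contains $0$, so it is a closed linear subspace, and it contains every node. Hence $A=L^2$ and Theorem 2.1 applies.

(a) The function $g$ is bounded on bounded sets and has countably many discontinuities. In a regular node, the argument of $g$ takes any given value only on a null set of $\mathbf x$ (at most a hyperplane or a sphere). It is therefore a continuity point of $g$ for almost every $\mathbf x$. By bounded convergence, the map $(\mathbf a,b)\mapsto G(\cdot,\mathbf a,b)\in L^2$ is continuous at the parameters of a regular node. Full support now puts that node in $S$.

(b) Let $t\in B\setminus\{0\}$ be a continuity point of $g$, and let $\mathbf v$ be a unit vector. Take the regular nodes with parameters $(\mathbf v/k,\,t)$ in (1), or $(k\mathbf v,\,t/k)$ in (2). As $k\to\infty$ the argument of $g$ tends to $t$ uniformly on $X$, so the constant function $g(t)$ lies in the closed set $S$.

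These points $t$ make up all but countably many points of $B$. If the values $g(t)$ were all equal, every node would be constant almost everywhere and the span would not be dense. Thus $A$ contains two distinct constants, and hence all constants. □

This completes the proof of the main result. The activation function need not be bounded or integrable, the target need not be continuous, and one event of probability 1 serves all targets.

**Remark 1.** Huang and Chen also consider generalized nodes, for which no formula links $G$ to $g$. For these one further condition is needed:

**Theorem 2.3.** *For any type of node and any sampling distribution, the following are equivalent.*

(i) *With probability 1, $\|f-f_n\|\to0$ for all $f,f_0\in L^2$.*

(ii) *The span of $S$ is dense, and there is no $u\in L^2$ with $\langle u,h\rangle=1$ for all $h\in S$.*

**Proof.** We show that each statement is equivalent to $A=L^2$. If $A=L^2$, then (i) holds by Theorem 2.1. So does (ii), since the closed span of $S$ contains $A$, and an equation $\langle u,h\rangle=1$ on $S$ would extend to $h=0\in A$.

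Suppose $A\neq L^2$, and choose $f_0\in A$ and $f\notin A$. Almost surely all $f_n$ lie in $A$, so (i) fails. If $0\in A$, then $A$ is a proper closed subspace and the span of $S$ is not dense. If $0\notin A$, let $p$ be the point of $A$ nearest to $0$. Then $u=p/\|p\|^2$ satisfies $\langle u,h\rangle=1$ on $A$. In both cases (ii) fails. □

Dense span of $S$ is necessary for universal approximation by any choice of output weights. It coincides with the density hypothesis of [5] whenever $S$ contains all nodes, for instance when the distribution has full support and the nodes depend $L^2$-continuously on their parameters.

The second condition in (ii) holds as soon as $S$ contains $0$ or two distinct proportional functions. It can always be enforced by multiplying each $g_n$ by an independent fair random sign, which replaces $S$ by $S\cup(-S)$. Example 3.2 shows that it cannot be dropped, even for $f_0=0$.

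**Remark 2.** If $G$ is real analytic in $(\mathbf x,\mathbf a,b)$, then Theorem 2.2 holds for every distribution with a density, however small its support. This covers the sigmoid and Gaussian nodes sampled from boxes in the experiments of [5].

Indeed, if $A\ne L^2$, there are $u\neq0$ and $c$ with $\langle u,h\rangle=c$ on $A$. The function $(\mathbf a,b)\mapsto\langle u,G(\cdot,\mathbf a,b)\rangle-c$ is real analytic because $X$ is compact. It vanishes on a set of positive Lebesgue measure, and therefore everywhere. So all nodes lie in one closed hyperplane. This is impossible, since the proof of Theorem 2.2 shows that their affine combinations are dense.

**Remark 3.** By (4), the nodes $g_n$ are almost surely dense in $S$. Hence least squares fitting on $g_1,\dots,g_n$ converges to every target whenever the span of $S$ is dense. This gives the fixed-architecture result [5, Theorem 2.3], without the second condition in (ii).

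**Remark 4.** The ingredients of the proof have earlier sources. The orthogonality relation and the monotonicity in step (b) of Theorem 2.1 are in [5]. Averaging $\langle e,f-h_j\rangle$ with weights of sum one is the device of Jones [7] and Barron [1], whose weights are nonnegative. Using vanishing increments to carry orthogonality across a window of fixed length is familiar from Halperin's theorem on cyclic projections [4]. The occurrence of every finite pattern in a random sequence is used for random projection methods by Leśniak [8]. The contribution here is their combination, in which the second identity of (5) gives norm convergence without a compactness argument or an estimate of the progress made in one step.

The closest other convergence theorem known to us is that of Griebel and Oswald [3]. They treat a different random iteration, in which the old approximation is shrunk by a prescribed factor and the new coefficient is free. They use an integral representation and a recursion for the expected squared error, and obtain rates, which our argument does not give. Darges [2] replaces continuity of the sampling distribution by a support condition, as we do, for networks whose output weights are all chosen freely. Wang and Li [9] stress that incremental random networks can fail when the sampling range is unsuitable.

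## 3. Evaluation of the hypotheses

Our statements differ from the wording of [5] in three respects. The following examples show that each difference is forced. In all of them $X=[0,1]$ and $f_0=0$.

**Example 3.1** (*The distribution cannot be an arbitrary continuous one*). Take additive nodes with the threshold function $g=\mathbf 1_{[0,\infty)}$. They span the step functions, which are dense. If $(a,b)$ is uniform on $[0,1]\times[1,2]$, every sampled node equals $1$ on $X$. Then every $f_n$ is constant, and $f(x)=x$ is not approximated.

**Example 3.2** (*Dense span does not suffice for generalized nodes*). Let
$$g(t)=1+\sum_{k\ge1}2^{-k}\cos2\pi kt,\qquad G(x,a,b)=g(x+a+b).$$
The function $g$ is smooth and nonconstant, and none of its Fourier coefficients $\hat g(k)$ vanishes. If $u$ is orthogonal to all nodes, the function $s\mapsto\int_0^1u(x)g(x+s)\,dx$ is zero. Its Fourier coefficients are $\hat g(k)\hat u(-k)$, so $u=0$. Thus the nodes have a dense span.

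Every node has integral $1$ and squared norm $1+\frac12\sum_{k\ge1}4^{-k}=\frac76$. For the constant target $f=\frac76$, formula (3) therefore gives $\beta_1=1$ and $f_1=g_1$. By induction $\int_0^1f_n=1$ for all $n\ge1$, and so
$$\|f-f_n\|\ge\int_0^1(f-f_n)\,dx=\tfrac16$$
for every sequence of parameters.

The example satisfies all three conditions that part (b) of the proof in [5] takes to be sufficient: dense span, $e_n\perp(e_{n-1}-e_n)$, and a nonconstant piecewise continuous $g$. Those conditions alone therefore do not imply convergence to the target.

Requiring density in $L^2(\mathbf R)$ does not help. Redefine $G$ as $e^{-(x-a)^2}$ for $x\notin X$, which leaves the algorithm unchanged, and let $u\in L^2(\mathbf R)$ be orthogonal to all nodes. Letting $a\to\infty$ with $a+b$ fixed shows, as above, that $u=0$ on $X$. The convolution of $u$ with a Gaussian then vanishes, so $u=0$.

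**Example 3.3** (*The weights cannot be confined to $[0,1]$*). The update in [5] is introduced with $0\le\beta_n\le1$, but the theorem and the algorithm there use the unrestricted formula (3), as we do. For positive sigmoid nodes and $f=-1$, that formula gives $\beta_1<0$. Any rule with $0\le\beta_n\le1$ would keep $f_n\ge0$, and hence $\|f-f_n\|\ge1$.

## 4. Conclusion

The convergence of CI-ELM follows from the two identities (5) and the appearance of every finite pattern of nodes in a random sequence. The algorithm approximates every target in the closed affine hull of the node support. For additive and RBF nodes with a dense span, sampled with full support, this hull is the whole space, which gives the theorem of Huang and Chen. For generalized nodes the published statement fails. It becomes true when the node support has a dense span and lies in no closed affine hyperplane.
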